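\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\Var}{Var}

\title{The Price of Unconditional Privacy in Gibbs Sampling and Its Implications for Spherical Hellinger--Kantorovich Samplers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
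The exponential mechanism at inverse temperature $\beta$ is $\eps$-differentially private on $n\asymp\beta/\eps$ bounded losses. The spherical Hellinger--Kantorovich (SHK) flow attains this level in logarithmic time on every landscape. An efficient algorithm cannot converge on every landscape, but one may hope for an algorithm that is always private and is accurate whenever Langevin dynamics mixes rapidly. We prove that this has an unavoidable polynomial cost, and we determine it. Up to logarithmic factors, a sampler that makes polynomially many queries needs $n\asymp\beta^{3/2}\sqrt d/\eps$ individuals under pure privacy, and $n\asymp\beta^{3/2}\sqrt{\min\{d,\log(1/\delta)\}}/\eps$ under approximate privacy with small $\delta$. This holds in every dimension $d$ between $\operatorname{polylog}\beta$ and $\beta$. The lower bound covers all algorithms, including those that see every derivative of every individual loss. In particular, no efficient implementation of the SHK flow inherits the privacy of the flow, even if it has to be faithful only on log-Sobolev targets. The proof builds a landscape that runs a fingerprinting test on the sampler exploring it.
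\end{abstract}

\section{Introduction}

Let $D=(\ell_1,\dots,\ell_n)$ be a dataset of losses with values in $[0,1]$. We study the private release of one sample from the Gibbs density
\begin{equation}\label{eq:gibbs}
\pi_D\propto e^{-V_D},\qquad V_D=\frac{\beta}{n}\sum_{i=1}^n\ell_i .
\end{equation}
An exact sample is the exponential mechanism \cite{MT}, which is $\eps$-differentially private (DP) when $n\ge2\beta/\eps$. In practice the sample comes from a Markov chain, and the usual privacy proof assumes that the chain has converged. For nonconvex losses this assumption can fail, and the user can rarely check it.

Mustafi and Mukherjee \cite{MM} showed that the SHK gradient flow, also called birth--death Langevin dynamics \cite{LLN}, avoids this difficulty. After a logarithmic time its marginal is close to $\pi_D$ and has essentially the privacy of an exact sample. No convexity or functional inequality is needed. The flow is a nonlinear equation for a density, however, and is not an algorithm. No efficient algorithm can follow it on all landscapes, since it would have to find arbitrarily well hidden modes.

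This obstruction concerns accuracy only. The most valuable feature of the guarantee in \cite{MM} is that \emph{privacy} does not depend on the landscape, and an algorithm might conceivably keep that feature. We therefore ask:
\begin{quote}
\emph{Is there an efficient sampler that has the privacy of the exponential mechanism on all datasets, and is accurate on those for which Langevin dynamics mixes rapidly?}
\end{quote}
The answer is no. The table gives the number of individuals required, up to logarithmic factors, under the conditions of Corollary~\ref{cor:tight}.
\begin{center}
\begin{tabular}{lll}
\toprule
Sampler & Private on & Individuals\\
\midrule
Exact sample, or SHK flow \cite{MT,MM} & all datasets & $\beta/\eps$ suffice\\
Polynomially many queries & rapidly mixing datasets & $\beta/\eps$ suffice\\
Polynomially many queries, $(\eps,\delta)$-DP & all datasets & $\asymp\beta^{3/2}\sqrt{\min\{d,\log(1/\delta)\}}/\eps$\\
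Polynomially many queries, $\eps$-DP & all datasets & $\asymp\beta^{3/2}\sqrt d/\eps$\\
\bottomrule
\end{tabular}
\end{center}
Constant excess risk corresponds to $\beta\approx d$. There the requirement rises from $d/\eps$ to $d^{3/2}\sqrt{\log(1/\delta)}/\eps$, and to $d^2/\eps$ under pure privacy. Our main contribution is the lower bound in the last two rows (Theorem~\ref{thm:lower}). A short upper bound (Theorem~\ref{thm:upper}) shows that its exponents are exact.

\paragraph{Related works}
One line of work transfers privacy from the target to the sampler through convergence or exact sampling \cite{BST,WFS,GT,GLL,SRS,Lin}. It relies on log-concavity or on ergodicity conditions that hold for all datasets. A second line makes each step private and composes \cite{HJDH}, so its cost grows with the running time. Time-uniform bounds for the last iterate are known for convex losses \cite{CYS,AT}, and for nonconvex losses in terms of diameter, smoothness or other structural parameters \cite{CL,BJRD}. These works analyze particular samplers and do not exclude better ones.

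Neel, Roth and Wu \cite{NRW} formulated the principle that a heuristic may be trusted for accuracy but not for privacy, and achieved it for heuristics that certify their own success. Lower bounds for privatizing a black-box statistic appear in \cite{LRSS,SS}. There the algorithm can only evaluate the statistic on sub-datasets, whereas our algorithms may inspect every loss. Menart and Nikolov \cite{MN} prove polynomial lower bounds on the gradient complexity of private convex optimization. We know of no earlier result that separates the exponential mechanism from all efficient samplers on rapidly mixing targets.

Our proof borrows fingerprinting scores from \cite{Tardos,BUV,DSSUV}, the use of group privacy to obtain the dependence on $\delta$ from \cite{SU}, and the link between traitor tracing and hardness of privacy from \cite{DNRRV}. It also uses hidden descending paths \cite{Aldous}, random vertex names \cite{Childs}, computation by a biased diffusion \cite{Bennett}, and a decomposition argument in the spirit of \cite{MR}. The additional ideas are described in Remark~\ref{rem:idea}.

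\section{Notation}

We work on the torus $\T^d$, where $\T=\R/\Z$, and assume $\beta\ge2$ and $d\le\beta$. We write $[k]=\{1,\dots,k\}$ and use $|\cdot|$ for the Euclidean norm. The symbol $O(\cdot)$ hides universal constants. A probability measure $\pi$ has Poincar\'e constant $C_P$ if $\Var_\pi f\le C_P\int|\nabla f|^2d\pi$ for all smooth $f$. It satisfies $\mathrm{LSI}(\lambda)$ if $\Ent_\pi(f^2)\le\frac2\lambda\int|\nabla f|^2d\pi$ for all smooth $f$. The \emph{jet} of a function at a point consists of its value and all its partial derivatives there.

Two datasets are neighbors if they differ in one entry. A mechanism $\M$ is $(\eps,\delta)$-DP if $\PP(\M(D)\in E)\le e^\eps\PP(\M(D')\in E)+\delta$ for all neighbors and all events $E$. For datasets differing in at most $j$ entries, iteration gives
\begin{equation}\label{eq:group}
\PP(\M(D)\in E)\le e^{j\eps}\big(\PP(\M(D')\in E)+\delta/\eps\big).
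\end{equation}

\section{SHK flows and query-efficient samplers}

The SHK flow with target $\pi_D$ is
\[
\partial_t\rho_t=\nabla\cdot(\nabla\rho_t+\rho_t\nabla V_D)-\rho_t\Big(\log\frac{\rho_t}{\pi_D}-\E_{\rho_t}\log\frac{\rho_t}{\pi_D}\Big).
\]
Let $\rho_t^D$ be its solution from the uniform density. By \cite[Theorem 3 and Proposition 2]{MM},
\begin{equation}\label{eq:shk}
\text{a sample from $\rho_t^D$ is $\big(2\beta/n+2\beta e^{-t}\big)$-DP,}\qquad\big\|\log(\rho_t^D/\pi_D)\big\|_\infty\le\beta e^{-t}.
\end{equation}
We compare this benchmark with algorithms in the following model.

\begin{definition}[Losses and easy datasets]
A \emph{loss} is a $C^\infty$ function $\T^d\to[0,1]$ whose first and second partial derivatives are bounded by $\beta^{20}$. A dataset is an $n$-tuple of losses. It is \emph{easy} if $\pi_D$ satisfies $\mathrm{LSI}(\beta^{-50})$.
\end{definition}

On an easy dataset, Langevin diffusion from the uniform density converges in time polynomial in $\beta$. Any larger constants could replace $20$ and $50$.

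\begin{definition}[Samplers]
A \emph{$Q$-query sampler} is a randomized algorithm that adaptively queries at most $Q$ points of $\T^d$ and outputs a point of $\T^d$. A query returns the jets of all $n$ losses. Computation between queries is unrestricted. The sampler is \emph{accurate} if, on every easy dataset $D$, its output law is within total variation distance $1/4$ of $\pi_D$.
\end{definition}

The model includes discretized Langevin dynamics, Metropolis chains, tempering, birth--death particle systems, minibatch methods and subsample-and-aggregate. Privacy is required of the output only, but on all datasets.

\section{Main Results}

Throughout, $C$ is a sufficiently large universal constant, and
\[
L=\lceil C\log(\beta Q)\rceil,\qquad\Lambda=\min\{d,\log(\eps/\delta)\},
\]
with $\Lambda=d$ when $\delta=0$.

\begin{theorem}[Lower bound for all samplers]\label{thm:lower}
Let $0<\eps\le1$ and $0\le\delta\le\eps/100$. Assume $L^{150}\le d\le\beta$ and $\Lambda\ge\eps L^{150}$. If there is an accurate $(\eps,\delta)$-DP $Q$-query sampler for datasets of size $n$, then
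\[
n\ \ge\ \frac{\beta^{3/2}\sqrt\Lambda}{\eps\,L^{75}} .
\]
\end{theorem}

The proof is in Section~\ref{sec:prooflower} of the Appendix. We have not optimized the powers of $L$.

\begin{remark}[Scope]
The condition $\Lambda\ge\eps L^{150}$ is automatic under pure privacy. For polynomial $Q$ it also holds if $\delta$ is quasi-polynomially small, or if $\eps$ is polylogarithmically small. It excludes constant $\eps$ combined with inverse-polynomial $\delta$. Since the bound depends on $Q$ only through $\log Q$, a polynomial gap persists for $\exp(d^c)$ queries when $c>0$ is small.
\end{remark}

\begin{remark}[Idea of the proof]\label{rem:idea}
A fingerprinting attack on the output cannot succeed, because $\pi_D$ is itself private. We attack the sampler's search instead.

The potential is a maze with about $\beta$ levels, each with several hidden doors. Individuals hold weak noisy hints about the doors. A door can be found only if the noise in the summed hint happens to be favorable, so every route that an algorithm discovers is correlated with many individuals. At any point only one level's hints are active, which keeps the sensitivity small. All routes lead to the same secret keys. This dataset is easy, so an accurate sampler must output the keys.

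We then alter the maze so that it records fingerprinting scores in the random names of its rooms. It releases a key only to routes that implicate a small secret set of individuals. The sampler cannot notice the change and still outputs the keys. Once the hints of that set are removed, it cannot find them. The altered maze need not be easy, and this is where privacy on all datasets is used.
\end{remark}

The lower bound is attained by a randomly stopped Metropolis chain.

\begin{theorem}[Matching upper bound]\label{thm:upper}
Let $0<\eps\le1$, $0\le\delta\le1/2$ and $\Lambda'=\min\{\log(1/\delta),\,d\log(\beta/\eps)\}$. There is a universal constant $C'$ such that, if $n\ge C'\beta\sqrt{\Lambda'(\beta+\Lambda')}/\eps$, then some accurate $(\eps,\delta)$-DP sampler makes at most $\beta^{C'}\log(2/\eps)$ queries.
\end{theorem}

The proof is in Section~\ref{sec:proofupper}. When $\eps\ge1/\beta$ we have $\Lambda'=O(\Lambda\log\beta)$, and the two theorems combine as follows.

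\begin{corollary}\label{cor:tight}
Let $Q=\beta^c$ for a sufficiently large constant $c$, let $\eps\ge1/\beta$, and assume the conditions of Theorem~\ref{thm:lower}. The least $n$ that admits an accurate $(\eps,\delta)$-DP $Q$-query sampler equals $\beta^{3/2}\sqrt\Lambda/\eps$, up to a factor polylogarithmic in $\beta$.
\end{corollary}

\begin{remark}
If privacy is required only between easy neighbors, then $n\ge4\beta/\eps$ suffices. One runs the grid chain of Section~\ref{sec:proofupper} until its law is within a factor $e^{\pm\eps/4}$ of stationarity. By the spectral gap proved there, this takes $\beta^{O(1)}\log(2/\eps)$ steps. The factor $\sqrt{\beta\Lambda}$ is thus the cost of protecting datasets on which the sampler is allowed to be inaccurate.
\end{remark}

\section{Application to SHK Samplers}

By \eqref{eq:shk}, the SHK flow is $\eps$-DP for $n\ge4\beta/\eps$ and $t\ge\log(8\beta/\eps)$. No discretization or particle approximation with few queries preserves this.

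\begin{corollary}[Implementations of the SHK flow]
Let $L^{150}\le d\le\beta$, $0<\eps\le1$ and $t\ge\log(8\beta)$. Suppose an $\eps$-DP $Q$-query sampler is within total variation distance $1/8$ of $\rho_t^D$ on every easy dataset. Then $n\ge\beta^{3/2}\sqrt d/(\eps L^{75})$.
\end{corollary}

Indeed, \eqref{eq:shk} places $\rho_t^D$ within distance $1/8$ of $\pi_D$. The sampler is therefore accurate, and Theorem~\ref{thm:lower} applies with $\Lambda=d$.

\subsection{Utility analysis}

Sampling is often only a means of optimizing. The excess risk of a point $\theta$ is $(V_D(\theta)-\min V_D)/\beta$. Asking only for small excess risk does not remove the cost.

\begin{theorem}[Lower bound for optimization]\label{thm:opt}
Theorem~\ref{thm:lower} remains true if accuracy is replaced by the following requirement: on every easy dataset, the output has excess risk at most $1/L$ with probability at least $3/4$.
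\end{theorem}

The proof is also in Section~\ref{sec:prooflower}. For comparison, the points of excess risk at most $1/\beta$ have volume at least $\beta^{-22d}$. By \cite[Proposition 1]{MM}, the exponential mechanism at inverse temperature $O(dL^2)$ therefore meets this requirement with $n=O(dL^2/\eps)$. When $d$ is polylogarithmic in $\beta$, the gap is superpolynomial in the dimension.

\section{Conclusion}

Privacy that does not depend on mixing is free for the SHK flow, but it costs every query-efficient sampler a factor of about $\sqrt{\beta\Lambda}$ in data. Our bound is for the oracle model with a worst-case limit on queries, and for samplers that are accurate on all log-Sobolev targets. It does not address narrower promises such as log-concavity. Natural next steps are to treat expected query counts, and to obtain explicit hard losses under cryptographic assumptions.

\appendix
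\section{Technical appendices}

\subsection{Construction of the potentials}\label{sec:construction}

Assume the conditions of Theorem~\ref{thm:lower}, and for now that $n\ge2\beta$. Since $C$ is large, $L$ exceeds any fixed constant and $e^L$ exceeds any fixed power of $\beta QL$. Set
\[
H=L^4,\quad\eta=H^{-2},\quad K=H^2,\quad M=H^6,\quad P=H^8,\quad m=4L^2,
\]
\[
R_0=\lceil\Lambda/L^{50}\rceil,\quad R=2R_0,\quad n_0=\lfloor\beta/(RL^{42})\rfloor,\quad k=32Ln_0,\quad J=R(k+1)P+1 .
\]
The maze has $R$ rounds, each with levels $0,\dots,k$, and the hints are held by $n_0$ groups of individuals. Since $R\le4\beta/L^{50}$,
\begin{equation}\label{eq:params}
n_0\ge\frac{\beta}{2RL^{42}}\ge m,\qquad\frac{16\beta}L\le KJ\le\frac{34\beta}L .
\end{equation}
All random choices below are independent.

\paragraph{Coordinates.}
A point consists of a clock $s\in\R/(J+1)\Z$, door registers $x_1,\dots,x_L\in(\R/2\pi\Z)^H$, address registers $p_0,p_1\in\T^H$, and key registers $w_1,\dots,w_R\in\T^H$. These are $1+(L+2+R)H\le d$ coordinates, and nothing depends on the others. The index of $p_j$ is read modulo $2$. At the end, every circle is rescaled to length one. Level $j$ of round $r$ ends at the clock value
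\[
t_{r,j}=\big((r-1)(k+1)+j+1\big)P .
\]

\paragraph{Bumps.}
Let $\psi(t)=e^{-1/t}$ for $t>0$ and $\psi(t)=0$ otherwise. Put
\[
\gamma(t)=\frac{\psi(2-10|t|)}{\psi(2-10|t|)+\psi(10|t|-1)} .
\]
This function is smooth and unimodal. It equals $1$ for $|t|\le1/10$ and $0$ for $|t|\ge1/5$. Both $f=\psi$ and $f=\gamma$ have zero jet wherever they vanish, and satisfy
\begin{equation}\label{eq:tame}
|f'|+|f''|\le O(1)\,f\,(1+\log(1/f))^4 .
\end{equation}
Differences on a circle are represented in the interval centered at $0$. For an integer $l$ and a \emph{string} $z\in\{0,\frac12\}^H$, define a tick, a gate and an attractor:
\[
T_l(s)=\gamma\Big(\frac{s-l}{20}\Big),\qquad G_z(p)=\prod_{c=1}^H\gamma(p_c-z_c),\qquad A_z(p)=\prod_{c=1}^H\frac{\gamma(p_c-z_c)+\eta}{1+\eta}.
\]
A register $p$ \emph{spells} $z$ if $G_z(p)>0$. It spells at most one string.

\paragraph{Doors and hints.}
A door is a triple $e=(r,j,a)$ with $r\in[R]$, $0\le j<k$ and $a\in[L]$. Draw $y_e$ uniformly from $\{\pm1/L\}^H$, so that $|y_e|=L$. For $i\in[n_0]$ draw $\zeta_{i,e}\sim N(0,I_H)$, and set
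\[
h_{i,e}=\frac{y_e}{\sqrt{n_0}}+\zeta_{i,e},\quad h_e=\frac1{\sqrt{n_0}}\sum_ih_{i,e},\quad\xi_{i,e}=\frac{\langle\zeta_{i,e},y_e\rangle}L,\quad\xi_e=\frac1{\sqrt{n_0}}\sum_i\xi_{i,e}.
\]
Given the $y_e$, the scores $\xi_{i,e}$ are independent standard normals and $h_e\sim N(y_e,I_H)$. Also $\langle h_e,y_e\rangle=L^2+L\xi_e$. Define
\[
q_e(z)=\langle z,y_e\rangle-\frac{|z|^2}{2L^2}-\frac{L^2}2-2L\quad(z\in\R^H),\qquad\Gamma_e(x_a)=\psi\big(q_e(x_a/\eta)\big).
\]
The set $\{\Gamma_e>0\}$ is a ball, on which $|x_a|\le2L^3\eta\le1/2$. Call $e$ \emph{open} if $\xi_e\ge4$ and $|h_e|^2\le L^4+2L^3$. In that case $q_e(h_e)\ge L$. Call $e$ \emph{shut} if $\xi_e\le1$.

The hints enter the potential through $U=U_0+\sum_{i=1}^{n_0}U_i$, where
\[
U_0=M\sum_{a,c}\cos x_{a,c},\qquad U_i=\frac{M\eta}{\sqrt{n_0}}\sum_{e=(r,j,a)}\gamma\Big(\frac{s-t_{r,j}}P\Big)\sum_{c=1}^Hh_{i,e,c}\sin x_{a,c}.
\]
At most one pair $(r,j)$ contributes at any point.

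Let $\G$ be the event that every pair $(r,j)$ with $j<k$ has an open door, and that all $h_{i,e,c}$, $h_{e,c}$ and $\xi_{i,e}$ lie in $[-L,L]$. On $\G$,
\begin{equation}\label{eq:Ubounds}
|U_i|\le L^{24}/\sqrt{n_0}\quad(i\ge1),\qquad|U_0|,|U|\le2L^{29},\qquad|\partial_sU|\le1/40 .
\end{equation}

\paragraph{Monitors, rooms and keys.}
Each round has a \emph{monitor}: a deterministic automaton that reads a word $u=(u_0,\dots,u_{k-1})\in[L]^k$ and accepts or rejects it. It has one state at level $0$ and at most $e^{4L^3}$ states at each later level.

Round $r$ has one \emph{room} at level $0$, its root. At level $j\in[k]$ it has one room for each pair of a level-$j$ state and a \emph{tag} in $[W]$, where $W=\lceil e^{2L}\rceil$. Thus a round has at most $N_0=e^{5L^3}$ rooms. For a room $v$ at level $j<k$ and $a\in[L]$, the child $v_a$ is the room at level $j+1$ whose state is obtained by reading $a$ and whose tag is a fresh uniform element of $[W]$. The non-root rooms of the round receive \emph{addresses} $z(v)$ through a uniformly random injection into the strings. Finally, the round has a uniformly random string $\kappa_r$, its \emph{key}.

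For a room $v$ at level $j$ of round $r$, put
\[
B_v=G_{z(v)}(p_j)\prod_{r'<r}G_{\kappa_{r'}}(w_{r'}),
\]
omitting the first factor at the root. Let $F$ be the sum of all the following terms, where $v$ ranges over all rooms and $(r,j)$ is its round and level.
\begin{center}
\begin{tabular}{lll}
\toprule
Type & Term & Range\\
\midrule
background & $e^{-Kl}T_l$ & $0\le l\le J$\\
waiting & $e^{Kl}T_lB_v$ & $t_{r,j}-P<l<t_{r,j}$\\
door & $e^{Kl}T_lB_v\,\Gamma_{(r,j,a)}(x_a)\,A_{z(v_a)}(p_{j+1})$ & $l=t_{r,j}$, $j<k$, $a\in[L]$\\
exit & $e^{Kl}T_lB_v\,A_{\kappa_r}(w_r)$ & $l=t_{r,k}$, $j=k$, $v$ accepting\\
sink & $e^{KJ}T_J\prod_{r\le R}G_{\kappa_r}(w_r)$ & one term\\
\bottomrule
\end{tabular}
\end{center}
The number of terms is $N\le e^{6L^3}$, and $e^{-KJ}\le F\le Ne^{KJ}$. Let $\K$ be the set of points at which $w_r$ spells $\kappa_r$ for every $r\le R_0$.

\paragraph{Three datasets.}
Let
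\begin{equation}\label{eq:g}
g=\Big\lceil\frac{4L^{24}n}{\beta\sqrt{n_0}}\Big\rceil .
\end{equation}
Then $n_0g\le\beta+4L^3n/\sqrt\beta\le n$, so we can choose $n_0$ disjoint groups of $g$ individuals. Each member of group $i$ has the loss
\begin{equation}\label{eq:loss}
\frac12-\frac{\log F+U_0}\beta-\frac{n}{\beta g}U_i .
\end{equation}
All other individuals have the same loss without its last term. The Gibbs density is then proportional to $Fe^U$. We use three versions of this dataset.
\begin{itemize}
\item In $D^\circ$, every monitor has one state per level and accepts all words.
\item In $D^1$, the monitors trace a uniformly random $m$-element set $S\subset[n_0]$. Let $\hat\xi_{i,e}$ be $\xi_{i,e}$ clipped to $[-L,L]$ and rounded up to a multiple of $1/k$. The monitor of round $r$ stores the running sums of $\hat\xi_{i,(r,j,u_j)}$ for $i\in S$. It accepts if some final sum is at least $\vartheta=k/(2\sqrt{n_0})$. It needs at most $(2k^2L+1)^m\le e^{4L^3}$ states per level.
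\item $D^0$ is obtained from $D^1$ by deleting the last term of \eqref{eq:loss} for the groups in $S$. The function $F$ is unchanged.
\end{itemize}

\subsection{Proof of theorems}

\subsubsection{Proof of Theorems \ref{thm:lower} and \ref{thm:opt}}\label{sec:prooflower}

Let $\M$ be a sampler satisfying the hypotheses of either theorem. Extend it arbitrarily to sequences of answers that no dataset produces. We count its output as a final query, so that it makes at most $\bar Q=Q+1$ queries. Probabilities refer to both the construction and the coins of $\M$.

Suppose first that $n\ge2\beta$. By Lemma~\ref{lem:good}, $\PP(\G)\ge0.99$, and on $\G$ all three datasets consist of losses. By Lemma~\ref{lem:easy}, on $\G$ the dataset $D^\circ$ is easy, $\pi_{D^\circ}(\K)\ge0.98$, and $\K$ contains every point of excess risk at most $1/L$. Under either accuracy requirement,
\[
\PP(\M(D^\circ)\in\K)\ge0.99\cdot0.73\ge0.72 .
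\]
Lemmas~\ref{lem:complete} and~\ref{lem:sound} then give
\[
\PP\big(\{\M(D^1)\in\K\}\cap\G\big)\ge\tfrac12,\qquad\PP(\M(D^0)\in\K)\le e^{-3R_0}.
\]
The datasets $D^1$ and $D^0$ differ in at most $gm$ entries. Apply \eqref{eq:group} to each realization in $\G$ and take expectations. Since $\Lambda\ge4$, we have $\delta/\eps\le e^{-\Lambda}\le e^{-3R_0}$, and so $\frac12\le2e^{gm\eps-3R_0}$. Hence
\[
g\ge\frac{R_0}{m\eps}\ge\frac{\Lambda}{4L^{52}\eps}\ge2 .
\]
The quantity inside the ceiling in \eqref{eq:g} is therefore at least $g/2$. Using \eqref{eq:params},
\begin{equation}\label{eq:final}
n\ge\frac{\beta R_0\sqrt{n_0}}{32L^{26}\eps}\ge\frac{\beta^{3/2}\sqrt{R_0}}{64L^{47}\eps}\ge\frac{\beta^{3/2}\sqrt\Lambda}{64L^{72}\eps},
\end{equation}
which implies the claim.

It remains to exclude $n<2\beta$. In that case choose a multiple $n'$ of $n$ in $[2\beta,4\beta]$. Given $n'$ losses, average them in $n$ equal blocks and run $\M$. This preserves $V_D$, adjacency and the number of queries, so \eqref{eq:final} holds for $n'$. Its right side exceeds $4\beta$ because $\beta\ge L^{150}$, a contradiction.\qed

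\subsubsection{Proof of Theorem \ref{thm:upper}}\label{sec:proofupper}

The notation here and in Lemma~\ref{lem:stab} is independent of Section~\ref{sec:construction}. Let $q=\lceil100\beta^{22}\rceil$, and let $\Omega\subset\T^d$ be the grid of mesh $1/q$. The potential varies by at most $0.01$ on each cell. Let $\mu\propto e^{-V_D}$ be the Gibbs law on $\Omega$. Let $\mathsf P$ be the lazy nearest-neighbor Metropolis kernel, whose conductances are
\[
c(x,x')=\mu(x)\mathsf P(x,x')=\min\{\mu(x),\mu(x')\}/(4d).
\]
Put $\Lambda_1=5+\min\{\log(1/\delta),\log(q^d/\eps)\}=O(\Lambda')$. For a parameter $T$ chosen below, the sampler does the following.
\begin{enumerate}
\item Draw $\tau$ with $\PP(\tau=j)=T^j/(1+T)^{j+1}$ for $j\ge0$. Run the chain from the uniform law $\rho_0$ for $\min\{\tau,\lceil(T+1)\Lambda_1\rceil\}$ steps.
\item With probability $1/10$, replace the result by a uniform grid point.
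\item Add a uniform element of $[0,1/q)^d$.
\end{enumerate}

\emph{Accuracy.} Let $D$ be easy, so that $\pi_D$ has Poincar\'e constant $\beta^{50}$. Draw $\theta\sim\pi_D$ and round its coordinates independently and without bias to obtain $X\in\Omega$. Then $\PP(X=x)$ is within a constant factor of $\mu(x)$. For $f:\Omega\to\R$, put $\bar f(\theta)=\E[f(X)\mid\theta]$. Let $d_if$ be the difference of $f$ between the two outcomes of the $i$th rounding, so that $\partial_i\bar f=q\,\E[d_if\mid\theta]$ almost everywhere. The Poincar\'e and Efron--Stein inequalities give
\[
\Var f(X)=\Var\bar f(\theta)+\E\Var(f(X)\mid\theta)\le(q^2\beta^{50}+1)\sum_i\E(d_if)^2 .
\]
A given edge at $x$ in direction $i$ is the one used by $d_if$ with probability $O(\mu(x))$. Hence $\mathsf P$ has spectral gap at least $\beta^{-O(1)}$. As $\rho_0/\mu\le e^\beta$, the chain is within distance $0.01$ of $\mu$ after $T_0=\beta^{O(1)}$ steps. Take $T=100T_0$, so that $\PP(\tau<T_0)\le0.01$. Steps 2 and 3 add errors of at most $0.1$ and $0.02$, so the sampler is accurate. It makes at most $\beta^{O(1)}\log(2/\eps)$ queries.

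\emph{Privacy.} For large $C'$ we have $n\ge16\beta\sqrt{\Lambda_1(\beta+\Lambda_1)}/\eps$. Put $\Delta=\beta/n$ and $b=4\Lambda_1/\eps$. Then $b\Delta\le1/4$ and $2b^2\Delta^2\beta\le\Lambda_1$. Let $\rho,\rho'$ be the laws after $\tau$ steps on two neighbors. Lemma~\ref{lem:stab} and Markov's inequality give
\[
\rho\big(\rho/\rho'>e^{\eps/2}\big)\le3e^{\Lambda_1-b\eps/2}=3e^{-\Lambda_1}.
\]
The cap in step 1 changes each law by at most $e^{-\Lambda_1}$ in total variation. The result of step 2 is therefore $(\eps/2,6e^{-\Lambda_1})$-DP. If $\Lambda_1=5+\log(1/\delta)$, we are done. Otherwise we use the standard observation that mixing with the uniform law removes a tiny $\delta$. Every grid point has probability at least $q^{-d}/10$, so all likelihood ratios are at most $e^{\eps/2}+60q^de^{-\Lambda_1}\le e^\eps$. Step 3 is post-processing.\qed

\subsubsection{Auxiliary results}

\begin{lemma}[Admissibility]\label{lem:good}
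We have $\PP(\G)\ge0.99$. On $\G$, for any monitors, the function \eqref{eq:loss} is a loss, with or without its last term.
\end{lemma}

\begin{proof}
The variable $|h_e|^2$ has mean $L^4+L^2$ and variance at most $6L^4$. By Chebyshev's inequality, each door is open with probability at least $c_0=\PP(N(0,1)\ge4)/2$. Doors are independent. The event $\G$ also constrains at most $\beta^3$ variables, each conditionally normal with variance $1$ and mean in $[-1,1]$. Thus
\[
\PP(\G^c)\le\beta(1-c_0)^L+2\beta^3e^{-(L-1)^2/2}\le0.01 .
\]
By \eqref{eq:params}, \eqref{eq:Ubounds} and \eqref{eq:g}, each of the last two terms of \eqref{eq:loss} is at most $1/4$ in absolute value. The values therefore lie in $[0,1]$.

Write $\partial$ for any partial derivative of order one or two, before rescaling. Both $\partial U_0/\beta$ and $n\,\partial U_i/(\beta g)$ are $O(1)$. A term $F_\alpha$ of $F$ is $e^{\pm Kl}$ times a product of $[0,1]$-valued factors in disjoint sets of coordinates. Each factor $f$ is at least $F_\alpha e^{-KJ}$, and by \eqref{eq:tame} it satisfies $|\partial f|\le L^{20}f(1+\log(1/f))^4$. With $\omega_\alpha=F_\alpha/F$ and $F\ge e^{-KJ}$, we obtain
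\[
\frac{|\partial F|}F\le L^{40}\sum_\alpha\omega_\alpha\big(1+2KJ+\log(1/\omega_\alpha)\big)^8=O(\beta^9).
\]
Here we used $\sum_\alpha\omega_\alpha\log^8(1/\omega_\alpha)\le(2\log N)^8+O(1)$, which follows by splitting the sum at $\omega_\alpha=N^{-2}$. Hence $\partial\log F=O(\beta^{18})$. Rescaling costs a factor of at most $\beta^2$, so the derivatives of \eqref{eq:loss} are $O(\beta^{19})$.
\end{proof}

\begin{lemma}[Mixtures with a sink]\label{lem:mix}
Let $\nu=\sum_{\alpha=1}^N\nu_\alpha$ be a sum of unnormalized densities, and write $\|\cdot\|$ for total mass. Suppose each $\nu_\alpha/\|\nu_\alpha\|$ has Poincar\'e constant $C_P$. Suppose that for each $\alpha<N$ there is a set $E_\alpha$ with $\nu_\alpha(E_\alpha)\ge\|\nu_\alpha\|/20$ on which $\nu_\alpha\le\nu/(1000N)$. Then $\|\nu_N\|\ge0.98\|\nu\|$, and $\nu/\|\nu\|$ has Poincar\'e constant $50C_P$.
\end{lemma}

\begin{proof}
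For $\alpha<N$ we have $\|\nu_\alpha\|\le20\nu_\alpha(E_\alpha)\le\|\nu\|/(50N)$, which gives the first claim. Let $f_\alpha$ be the mean of $f$ under $\nu_\alpha$, and subtract a constant so that $f_N=0$. For $\alpha<N$,
\[
\|\nu_\alpha\|f_\alpha^2\le20\int_{E_\alpha}f_\alpha^2\,d\nu_\alpha\le40\int_{E_\alpha}f^2d\nu_\alpha+40\int(f-f_\alpha)^2d\nu_\alpha .
\]
Consequently
\[
\int f^2d\nu_\alpha\le41C_P\int|\nabla f|^2d\nu_\alpha+\frac1{25N}\int f^2d\nu .
\]
This also holds for $\alpha=N$. Sum over $\alpha$ and absorb the last term.
\end{proof}

\begin{lemma}[The unmonitored maze is easy]\label{lem:easy}
On $\G$, the dataset $D^\circ$ is easy, $\pi_{D^\circ}(\K)\ge0.98$, and every point outside $\K$ has excess risk greater than $1/L$.
\end{lemma}

\begin{proof}
We apply Lemma~\ref{lem:mix} to $\nu_\alpha=F_\alpha e^U$, with the sink last. If $F_\alpha$ contains the tick $T_l$, put $\tilde\nu_\alpha=F_\alpha e^{U(l,x)}$. Since $|s-l|\le4$ on its support, \eqref{eq:Ubounds} gives $e^{-0.1}\tilde\nu_\alpha\le\nu_\alpha\le e^{0.1}\tilde\nu_\alpha$.

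\emph{Step 1: the components.} The measure $\tilde\nu_\alpha$ is a product over scalar coordinates, except that the register $x_a$ of a door term forms one block. Each scalar factor is a constant, a bump, a bump plus a constant, or $\exp(M(\cos x+\sigma\sin x))$ with $|\sigma|\le1$. Each is thus unimodal on an interval of length at most $8$. Such a density has Poincar\'e constant $64$: write $f(x)-f(\text{mode})$ as an integral of $f'$, apply Cauchy--Schwarz, and use that the density increases toward the mode.

The exceptional block has density
\[
\exp\Big(-\frac1{q_e(x_a/\eta)}+M\sum_c(\cos x_{a,c}+\sigma_c\sin x_{a,c})\Big)
\]
on a ball inside $\{|x_a|\le1/2\}$. The first term of the exponent is concave and the second is $(M/3)$-strongly concave. By the Brascamp--Lieb inequality the block has Poincar\'e constant $3/M$. A product has the largest Poincar\'e constant of its factors, and multiplying a density by a function in $[e^{-0.1},e^{0.1}]$ costs a factor of at most $e^{0.2}$ (see \cite{BGL} for these facts). So every $\nu_\alpha$ has Poincar\'e constant $O(1)$.

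\emph{Step 2: domination.} To each term other than the sink we assign a successor term, and a set $E_\alpha$ on which the successor is at least $e^{K-1}(\eta/2)^H$ times as large. This factor exceeds $1000N$. The set $E_\alpha$ always requires $|s-l|\le1$. This has probability at least $1/4$ under $\tilde\nu_\alpha$, and makes $T_{l-1}=T_l=T_{l+1}=1$. At most one further condition is imposed. It concerns other coordinates and has probability at least $1/2$. Hence $\nu_\alpha(E_\alpha)\ge e^{-0.2}\|\nu_\alpha\|/8$, as required. There are three cases.

(a) A background term at $l\ge1$ is followed by the one at $l-1$. The one at $l=0$ is followed by the first waiting term of the first root. A waiting term is followed by the next waiting term of its room, if there is one. The last waiting term of a level-$k$ room is followed by its exit term, which exists because the monitors accept everything. No further condition is needed, since $A_z\ge(\eta/2)^H$.

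(b) The last waiting term of a room at level $j<k$ is followed by its door term for an open door $e=(r,j,a)$. Under $\tilde\nu_\alpha$, the coordinate $x_{a,c}$ has density proportional to $\exp(M_c\cos(x-\phi_c))$, where $M_c\ge M$ and $\phi_c=\arctan(\eta h_{e,c})$. Its mean squared distance from $\phi_c$ is $O(1/M)$. As $H/(M\eta^2)=1/H$, the condition $|x_a-\phi|\le\eta/4$ has probability at least $1/2$. Also $|\phi/\eta-h_e|\le\sqrt H\eta^2L^3\le1/4$. Within distance $1/2$ of $h_e$ we have $|\nabla q_e|\le L+3$. The condition therefore implies $q_e(x_a/\eta)\ge L-(L+3)/2\ge1$, and so $\Gamma_e\ge e^{-1}$.

(c) A door term is followed by the first waiting term of the child. An exit term is followed by the first waiting term of the next root, or by the sink. Apart from the change of tick and the factor $e^K$, the successor replaces $A_z$ by $G_z$ and drops factors that are at most $1$. Under the density proportional to $\gamma+\eta$ on $\T$, the event $\gamma<\eta$ has probability at most $10\eta$. So the condition $G_z\ge2^{-H}A_z$ has probability at least $1-10H\eta\ge1/2$.

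By Lemma~\ref{lem:mix}, $\pi=\pi_{D^\circ}$ has Poincar\'e constant $O(1)$. Shrinking the circles to length one only improves this. The sink is carried by $\K$, so $\pi(\K)\ge0.98$.

\emph{Step 3: the log-Sobolev inequality.} The uniform measure on $\T^d$ satisfies $\Ent(f^2)\le\int|\nabla f|^2$. Applying this to $f\sqrt\pi$ and using $\pi\ge e^{-\beta}$ gives
\[
\Ent_\pi(f^2)\le2\int|\nabla f|^2d\pi+\Big(\beta+\tfrac12\sup|\nabla V_{D^\circ}|^2\Big)\int f^2d\pi .
\]
Here $|\nabla V_{D^\circ}|^2\le\beta^{43}$. Rothaus' inequality states that $\Ent_\pi(f^2)\le\Ent_\pi((f-\E_\pi f)^2)+2\Var_\pi f$ \cite[Section 5.1]{BGL}. Together with the Poincar\'e inequality, it yields $\Ent_\pi(f^2)\le O(\beta^{43})\int|\nabla f|^2d\pi$. Thus $D^\circ$ is easy.

\emph{Step 4: excess risk.} Outside $\K$, the sink and all terms of rounds after $R_0$ vanish, so $F\le Ne^{KJ/2}$. On the other hand $\max F\ge e^{KJ}$. Outside $\K$ we therefore have $V_{D^\circ}-\min V_{D^\circ}\ge KJ/2-\log N-4L^{29}>\beta/L$.
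\end{proof}

The next lemma says that a sampler sees each round as a tree, and learns nothing about the monitor except its final decisions. Let $F^{(r)}$ be the sum of the waiting, door and exit terms of round $r$.

The \emph{tree oracle} for round $r$ keeps a set of \emph{visited} words of length at most $k$, initially only the empty word. Words play the role of rooms, and the child of $u$ through door $a$ is $ua$. At a query, it considers each previously visited word $u$ of length $j<k$ and each $a$ with $T_{t_{r,j}}B_u\Gamma_{(r,j,a)}>0$ at the query point. It marks $ua$ as visited and, if $ua$ is new, gives it a uniformly random unused address. It then returns the jet of the sum of the terms belonging to the previously visited words. Terms that vanish at the point have zero jet and are omitted. A word of length $k$ has an exit term exactly when the monitor accepts it. Each query visits at most $L$ new words.

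\begin{lemma}[Rooms look like a tree]\label{lem:tree}
Fix the doors, keys and monitors. For any algorithm making $\bar Q$ queries, the transcript obtained from the jets of $F^{(r)}$, with random tags and addresses, is within total variation distance $e^{-L}$ of the transcript obtained from the tree oracle.
\end{lemma}

\begin{proof}
Consider an intermediate oracle that follows the same procedure on actual rooms. It exposes the tag and address of a child only when the procedure needs them. It exposes at most $L\bar Q$ tags, each fresh and uniform, so two coincide with probability at most $(L\bar Q)^2/W$. Until then, distinct words correspond to distinct rooms, each room carries the monitor state of its word, and each new address is uniform among the unused strings. Up to that event, the intermediate oracle is the tree oracle.

Its answer equals the jet of $F^{(r)}$ unless $p_0$ or $p_1$ spells the address of a room not exposed before the query. Given the past of the intermediate oracle, each such address is uniform among the unused strings. This event therefore has probability at most $2N_0/(2^H-N_0)$ per query. The sum of all these bounds is at most $e^{-L}$.
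\end{proof}

The answers to the queries of $\M$ are computed from the jets of the $F^{(r)}$ and from functions that involve no tags or addresses. We may therefore replace rounds by tree oracles one at a time, conditionally on the doors, hints, keys and $S$.

\begin{lemma}[The monitors go unnoticed]\label{lem:complete}
$\PP(\M(D^1)\in\K)\ge\PP(\M(D^\circ)\in\K)-0.1$.
\end{lemma}

\begin{proof}
Replace all rounds by tree oracles in both runs, at a total cost of $2Re^{-L}$. Couple the runs by using the same randomness. They coincide unless the run on $D^\circ$ visits a word of length $k$ that the tracing monitor rejects. We bound the probability of this event in the run on $D^\circ$, which is independent of $S$.

\emph{Shut doors are not found.} Fix $e=(r,j,a)$, and consider the modified run in which $\Gamma_e$ is replaced by $0$. It agrees with the original run up to and including the choice of the first query with $\Gamma_e(x_a)>0$. It depends on $y_e$ only through the hints $(h_{i,e})_i$.

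Let $\PP_0$ be the law under which these hints are standard normal and independent of everything else. Then
\[
\frac{d\PP}{d\PP_0}=\exp\big(\langle h_e,y_e\rangle-L^2/2\big),
\]
which is at most $e^{L^2/2+L}$ when $e$ is shut. Under $\PP_0$, the queries of the modified run are independent of $y_e$. For fixed $z$ we have $\E e^{\langle z,y_e\rangle}\le e^{|z|^2/(2L^2)}$, so $\PP_0(q_e(z)>0)\le e^{-L^2/2-2L}$. Hence
\[
\PP(e\text{ is shut and some query has }\Gamma_e>0)\le\bar Qe^{-L}.
\]
Except with probability $RkL\bar Qe^{-L}$, no visited word uses a shut door.

\emph{Every route implicates many groups.} For a round $r$ and $u\in[L]^k$, let $Z_i=\sum_{j<k}\xi_{i,(r,j,u_j)}$. Then $\sum_iZ_i^2/k$ is chi-squared with $n_0\le k$ degrees of freedom. It exceeds $kL$ with probability at most $2^{k/2}e^{-kL/4}$. By a union bound, except with probability $Re^{-L}$, we have $\sum_iZ_i^2\le k^2L$ for all $r$ and $u$.

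If $u$ uses no shut door, then $\sum_iZ_i>k\sqrt{n_0}$. The set $I=\{i:Z_i\ge\vartheta\}$ then satisfies
\[
\frac{k\sqrt{n_0}}2\le\sum_{i\in I}Z_i\le\sqrt{|I|\,k^2L},\qquad\text{so}\qquad|I|\ge\frac{n_0}{4L}.
\]
Given the run and the scores, $S$ misses $I$ with probability at most $(1-1/(4L))^m\le e^{-L}$. On $\G$ no score is clipped, so $u$ is accepted whenever $S$ meets $I$. At most $RL\bar Q$ words of length $k$ are visited. All the error probabilities, together with $\PP(\G^c)\le0.01$, sum to less than $0.1$.
\end{proof}

\begin{lemma}[Without the traced hints the keys are not found]\label{lem:sound}
$\PP(\M(D^0)\in\K)\le e^{-3R_0}$.
\end{lemma}

\begin{proof}
Let $E_r$ be the event that some query spells $\kappa_1,\dots,\kappa_r$ simultaneously in $w_1,\dots,w_r$, and let $E_0$ be the sure event. These events decrease, and $\M(D^0)\in\K$ implies $E_{R_0}$. It suffices to show $\PP(E_r)\le e^{-3}\PP(E_{r-1})$.

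Condition on $S$, all the $y_e$, the hints of the groups outside $S$, the coins of $\M$, and all variables of rounds before $r$. The sink and the terms of rounds $r,\dots,R$ have zero jet at any query that does not spell the first $r-1$ keys. So the conditioning determines whether $E_{r-1}$ occurs. We show that the conditional probability of $E_r$ is at most $e^{-3}$.

For the same reason, deleting the sink and the rounds after $r$ does not affect $E_r$. Replace round $r$ by its tree oracle, at a cost of $e^{-L}$. Compare the resulting run with the run in which this oracle has no exit terms. The dataset $D^0$ contains no $U_i$ with $i\in S$. The second run is therefore independent of $\kappa_r$ and of the round-$r$ scores of the groups in $S$.

For a fixed word and $i\in S$, the monitor's sum is at most $1$ plus a sum of $k$ independent symmetrically clipped standard normals. These are $1$-sub-Gaussian. As $\vartheta\ge2$, the sum reaches $\vartheta$ with probability at most
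\[
\exp\Big(-\frac{(\vartheta/2)^2}{2k}\Big)=\exp\Big(-\frac k{32n_0}\Big)=e^{-L}.
\]
The two runs agree unless the second visits an accepted word, which has probability at most $L\bar Qme^{-L}$. The second run spells $\kappa_r$ with probability at most $\bar Q2^{-H}$. The three bounds sum to less than $e^{-3}$.
\end{proof}

The last lemma uses the notation of Section~\ref{sec:proofupper}. Its test function has enough convexity to absorb a change of coefficients, a device related to the generalized convexity of power functions in \cite{CD}.

\begin{lemma}[Stability of the stopped chain]\label{lem:stab}
Let $D,D'$ be any neighbors, and let $\Delta=\beta/n$ and $1\le b\le1/(4\Delta)$. For every $T$, the laws $\rho,\rho'$ after $\tau$ steps satisfy
\[
\sum_{x\in\Omega}\rho(x)\Big(\frac{\rho(x)}{\rho'(x)}\Big)^b\le3\exp(2b^2\Delta^2\beta).
\]
\end{lemma}

\begin{proof}
Put $\mu'=\mu e^{V_D-V_{D'}}$, without normalizing, and let $c'$ be the corresponding conductances. Both $\mu'/\mu$ and $c'/c$ lie in $[e^{-\Delta},e^\Delta]$. Let $u=\rho/\mu$, $v=\rho'/\mu'$ and $u_0=\rho_0/\mu$. Then $u_0\in[e^{-\beta},e^\beta]$. The same holds for $u$, which is an average of the functions $\mathsf P^ju_0$. The identity $(1+T)\rho-T\rho\mathsf P=\rho_0$ reads
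\[
\mu(x)u(x)+T\sum_{x'}c(x,x')\big(u(x)-u(x')\big)=\rho_0(x),
\]
and $v$ satisfies the same equation with $\mu'$ and $c'$.

Let $\sigma=b^2\Delta^2$, $a=b+1+\sigma\le3b$ and $\Phi(u,v)=u^av^{-b}$. Multiply the two equations by $\Phi_u$ and $\Phi_v$ respectively, add them, and sum over $x$. Consider an edge with increments $(\xi,\zeta)$ of $(u,v)$ and with $\kappa=c'/c$. It contributes $Tc$ times the average, along the corresponding segment, of
\[
\Phi_{uu}\xi^2+(1+\kappa)\Phi_{uv}\xi\zeta+\kappa\Phi_{vv}\zeta^2 .
\]
This form is nonnegative, because
\[
\frac{(1+\kappa)^2}{4\kappa}\le1+\sinh^2\frac\Delta2\le1+\frac{\Delta^2}3\le1+\frac\sigma{ab}=\frac{\Phi_{uu}\Phi_{vv}}{\Phi_{uv}^2}.
\]
Dropping the edge terms leaves $\sum(a\mu-b\mu')\Phi\le\sum\mu u_0(\Phi_u+\Phi_v)$.

The case $\kappa=1$ shows that $\Phi$ is convex. Comparing $\Phi(u_0,u_0)$ with the tangent plane at $(u,v)$ gives $u_0(\Phi_u+\Phi_v)\le u_0^{1+\sigma}+\sigma\Phi$. Since $a-be^\Delta-\sigma=1-b(e^\Delta-1)\ge1/2$, we conclude that
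\[
\sum\mu\Phi\le2\sum\mu u_0^{1+\sigma}\le2e^{\sigma\beta}.
\]
Finally, $\mu\Phi=\rho\,u^\sigma(u/v)^b\ge e^{-\sigma\beta-1/4}\rho\,(\rho/\rho')^b$, and $2e^{1/4}\le3$.
\end{proof}

\end{document}
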